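# Three universal tradeoffs between dissipation and precision in autonomous Markov computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cells and circuits dissipate energy to compute functions of time-varying signals. Here we find how the least possible dissipation scales with the error ε. We minimize over all finite-state Markov jump channels that start in a steady state and have no external clock, however large, fast or far from equilibrium they are. The task can be any Lipschitz functional of a speed-limited signal on a fixed time interval, and error and dissipation are taken in the worst case over signals. We prove that symmetry divides tasks into three classes. Tasks that ignore both the timing of the signal and its retraced excursions can be performed with arbitrarily little dissipation. Tasks that ignore only timing cost 1/ε, up to a logarithmic factor that is sometimes necessary. All other tasks cost 1/ε². The last two laws hold whenever the speed limit admits signals that reveal the missing symmetry. For smooth tasks we also find the exact coefficient of 1/ε² in the least peak power.

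## I. Introduction

Living and engineered systems spend much of their energy processing signals. A bacterium filters a chemical concentration, a neuron integrates its input, and a protection circuit remembers the largest voltage it has seen. Each operation can be realized by many different mechanisms. To judge any one of them, we need to know the cost of the operation itself.

Existing theories suggest very different answers. Reversible computing shows that logic has no minimum cost if it is slow compared with the hardware [1]. Circuit estimates give a power proportional to $1/\epsilon^2$ for analog processing with error $\epsilon$, but only polynomial in $\ln(1/\epsilon)$ for digital processing [2,3]. Lahiri, Sohl-Dickstein and Ganguli [4] proved that a Markov channel reporting the present value of a slow signal obeys

$$\mathrm{Prec}\cdot V\le \beta\mathcal P_{\rm ex}/\tau_{\min}. \tag{1}$$

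Here Prec is the inverse variance of an unbiased estimator, $V$ is the squared signal speed, $\mathcal P_{\rm ex}$ is the excess power and $\beta$ is the inverse temperature. They asked whether similar laws govern signal histories and more general computations. However, $\tau_{\min}$ is a relaxation time of the device, so (1) puts no floor under the cost of a task.

Later work has related dissipation to the lag of a network's output [5] and to the information carried by switched inputs [6]. Closest to our approach is the thermodynamic uncertainty relation [7,8] in the form due to Koyuk and Seifert [9]. It bounds the variance of an observable by its response to a uniform change of driving speed, and so gives a $1/\epsilon^2$ lower bound for unbiased readouts that have such a response. In addition, time-symmetric control is known to impose a cost logarithmic in the error probability of certain logical operations [10]. These results do not determine the cost of a general task, minimized over devices.

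Here we determine how this cost scales for every Lipschitz task, among finite-state Markov channels that start in a steady state and have no external clock. A single inequality shows that a weakly dissipative channel can notice neither changes in the timing of its input nor excursions that are retraced. Three constructions show that these are the only obstacles. For smooth tasks we obtain an asymptotically attainable form of (1), in which $\tau_{\min}$ is replaced by a timescale of the task.

## II. Physical channels that compute

A *signal* is a Lipschitz path $\lambda:[0,T]\to\mathbb R^n$ with $\lambda(0)=0$, continued by zero to negative times. The signals of speed at most $v$ form a set $\mathcal S_v$, which is compact in the supremum norm $\|\cdot\|$. A *task* is a real functional $\Phi$ on signals that is Lipschitz in this norm on each $\mathcal S_v$.

A *channel* consists of:

- a finite set of states;
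- transition rates $K_{ij}(\lambda)$ that depend continuously on the present signal value;
- an initial distribution $\pi$ with $\pi K(0)=0$;
- a readout $\hat y(i)$, applied to the state at time $T$.

Its distribution obeys $\dot p=pK(\lambda(t))$, with $K_{ii}=-\sum_{j\ne i}K_{ij}$. The channel is autonomous, in that time enters only through the signal. We do not assume detailed balance, ergodicity or slow driving.

The entropy production rate and total entropy production are

$$\sigma(t)=\sum_{i<j}(p_iK_{ij}-p_jK_{ji})\ln\frac{p_iK_{ij}}{p_jK_{ji}},\qquad \Sigma=\int_0^T\sigma\,dt. \tag{2}$$

The dissipated power is $\sigma/\beta$. It includes the power that maintains a non-equilibrium steady state.

A channel has *accuracy* $\epsilon$ if $\langle(\hat y-\Phi[\lambda])^2\rangle\le\epsilon^2$ for every $\lambda\in\mathcal S_v$. The readout may be biased. We study

$$\Sigma^*(\epsilon)=\inf\sup_{\lambda\in\mathcal S_v}\Sigma,\qquad \sigma^*(\epsilon)=\inf\sup_{\lambda\in\mathcal S_v}\sup_t\sigma(t), \tag{3}$$

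where the infima run over all channels of accuracy $\epsilon$.

## III. Dissipation and the replay of a signal

Suppose that a signal is played again at a varying rate, possibly backwards at times. The dissipation of the original run limits how different the outcome can be. We write $D$ for relative entropy.

**Lemma (replay inequality).** *Let $p(t)$ be any solution of the master equation driven by $\lambda$, with entropy production rate $\sigma(t)$. Let $s$ be a Lipschitz map from $[t_1,t_2]$ into its time domain, not necessarily monotone. Start the channel at time $t_1$ in $p(s(t_1))$, drive it with $\lambda(s(t))$, and let $q$ be its distribution at time $t_2$. Then, with $0\cdot\infty=0$,*

$$D\big(p(s(t_2))\,\|\,q\big)\le\frac14\int_{t_1}^{t_2}\sigma(s(t))\,(\dot s-1)^2\,dt. \tag{4}$$

*Proof.* Fix a function $f$ on states. Let $e^{x_i(t)}$ be the expected final value of $e^f$ under the replayed signal, given state $i$ at time $t$. The backward equation is $\dot x_i=-\sum_jK_{ij}(e^{x_j-x_i}-1)$. Hence

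$$\frac{d}{dt}\sum_ip_i(s(t))\,x_i(t)=\sum_{i<j}\Big[\dot s\,(J_+-J_-)y-J_+(e^y-1)-J_-(e^{-y}-1)\Big],$$

where $y=x_j-x_i$, and the fluxes $J_+=p_iK_{ij}$ and $J_-=p_jK_{ji}$ are evaluated at time $s(t)$.

Suppose $J_+>J_->0$, and put $F=\ln(J_+/J_-)$. The convex function $\cosh\sqrt z$ lies above its tangent at $z=F^2/4$, so

$$J_+(e^y-1)+J_-(e^{-y}-1)=2\sqrt{J_+J_-}\,\big[\cosh(y+\tfrac F2)-\cosh\tfrac F2\big]\ge(J_+-J_-)\Big(y+\frac{y^2}F\Big).$$

Maximizing over $y$ bounds the summand by $\frac14(\dot s-1)^2(J_+-J_-)F$. The case $J_->J_+>0$ is symmetric. If $J_+=J_-$ or $\dot s=1$, the summand is nonpositive. In the remaining cases the claimed bound is infinite.

Let $B$ be the right side of (4). Integration and Jensen's inequality give

$$\sum_ip_i(s(t_2))f_i\le B+\sum_ip_i(s(t_1))\,x_i(t_1)\le B+\ln\sum_iq_ie^{f_i}.$$

Since $D(p\|q)=\sup_f\big[\sum_ip_if_i-\ln\sum_iq_ie^{f_i}\big]$, this proves (4). ∎

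The single-edge estimate is the parabolic bound of [8,11]. Rescaling probability currents is the method of [9,12], and the case $\dot s=-1$ is a form of the relation between dissipation and time-reversal asymmetry [13]. What we will exploit is the freedom to choose $s$ to suit the task.

## IV. From symmetry to dissipation

Two signals *trace the same curve* if they have the same arc-length parametrization. A task is *rate independent* if it depends only on this curve. A *spur* is a piece of a curve that goes out along an arc and immediately returns along the same arc. We call a task

- *geometric* if it is rate independent and is unchanged by deleting any spur;
- *hysteretic* if it is rate independent but not geometric;
- *timed* if it is not rate independent.

A *witness* for a hysteretic task is a signal whose curve has a spur that affects $\Phi$. A witness for a timed task is a pair of signals that trace the same curve and have different values of $\Phi$. In either case, $\mathcal S_v$ contains a witness for all sufficiently large $v$.

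Our lower bounds use one statistical fact. Suppose the values of $\Phi$ on two signals in $\mathcal S_v$ differ by at least $6\epsilon$. By Chebyshev's inequality, a channel of accuracy $\epsilon$ distinguishes them with error probabilities at most $1/9$. By Pinsker's inequality, its two final distributions then satisfy

$$D\ge2(7/9)^2>1. \tag{5}$$

**Spurs.** Let a spur of depth $X$ change a hysteretic task by $\Delta>0$. For $0\le x\le X$, let $\lambda_x$ trace the witness curve with the spur shortened to depth $x$. It first waits at the origin, then moves at speed $v$ and finishes at time $T$. Since $\Phi[\lambda_x]$ is continuous in $x$, there are depths $x_0<\dots<x_N$, with $N=\lfloor\Delta/6\epsilon\rfloor$, at which successive values differ by $6\epsilon$.

Let $p(t)$ and $\sigma(t)$ belong to $\lambda_X$, and let $t_k$ be the time at which this signal reaches depth $x_k$ on the way out. Waiting does not change $\pi$. So under $\lambda_{x_k}$ the distribution at the tip of the spur is $p(t_k)$.

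Under $\lambda_{x_{k+1}}$, the distribution on returning to depth $x_k$ is the outcome of a replay. In this replay $s$ runs from $t_k$ to $t_{k+1}$ with slope $1$, and back with slope $-1$. From then on the two signals coincide, so their relative entropy cannot increase. Equations (4) and (5) give $\int_{t_k}^{t_{k+1}}\sigma\,dt\ge1$. Summing over $k$,

$$\Sigma^*(\epsilon)\ge\lfloor\Delta/6\epsilon\rfloor. \tag{6}$$

**Timing.** Write the witnesses of a timed task as $\gamma\circ\ell_0$ and $\gamma\circ\ell_1$, where $\gamma$ is parametrized by arc length on $[0,\ell]$. Replace each $\ell_i(t)$ by $(1-\eta)\ell_i(t)+\eta\ell t/T$. For small $\eta>0$, the two values of $\Phi$ still differ by some $\Delta>0$. The inverse functions $t_i(x)$ now have slopes between $1/v$ and a constant $C$.

Put $t_\theta=(1-\theta)t_0+\theta t_1$ and $\lambda_\theta=\gamma\circ t_\theta^{-1}\in\mathcal S_v$. With $N=\lfloor\Delta/6\epsilon\rfloor$, continuity gives parameters with $|\theta-\vartheta|\le1/N$ whose values of $\Phi$ differ by $6\epsilon$. The signal $\lambda_\vartheta$ is the replay of $\lambda_\theta$ with $s=t_\theta\circ t_\vartheta^{-1}$. Changing variables in (4),

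$$1\le\frac14\int_0^\ell\sigma(t_\theta(x))\frac{(t_\theta'-t_\vartheta')^2}{t_\vartheta'}\,dx\le\frac{C^2v^2}{4N^2}\,\Sigma[\lambda_\theta]. \tag{7}$$

Equations (6) and (7) are the lower bounds in our central result.

**Theorem 1.** *Let $\Phi$ be a task, with channels and costs as in Section II.*

1. *If $\Phi$ is geometric, then $\Sigma^*(\epsilon)=0$ for all $v$ and all $\epsilon>0$.*
2. *If $\Phi$ is hysteretic and $\mathcal S_v$ contains a witness, then for small $\epsilon$*
$$c/\epsilon\le\Sigma^*(\epsilon)\le C\ln(1/\epsilon)/\epsilon.$$
*Each of these two orders is attained by some task.*
3. *If $\Phi$ is timed and $\mathcal S_v$ contains a witness, then for small $\epsilon$*
$$c/\epsilon^2\le\Sigma^*(\epsilon)\le C/\epsilon^2.$$

*The positive constants $c,C$ depend only on $\Phi$, $v$, $T$ and $n$.*

The upper bounds come from three devices. The first reversibly records a lattice approximation of the curve, and unwrites any part that is retraced (Appendix C). The second is a ratchet that records each displacement of order $\epsilon$ (Appendix D). The third samples the signal using an internal clock (Appendix F).

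## V. An exact power–precision–speed law

Call a task *smooth* on $\mathcal S_v$ if, uniformly over $\lambda,\lambda+\xi\in\mathcal S_v$,

$$\Phi[\lambda+\xi]-\Phi[\lambda]=b_\lambda\cdot\xi(T)+\int_0^TG_\lambda(t)\cdot\xi(t)\,dt+o(\|\xi\|). \tag{8}$$

Here $b_\lambda\in\mathbb R^n$ and $G_\lambda\in C([0,T];\mathbb R^n)$ must depend continuously on $\lambda$. Define

$$H_\lambda(t)=\int_0^tG_\lambda\cdot\dot\lambda\,dt',\qquad \tau_\Phi=\frac2{v^2}\sup_{\lambda\in\mathcal S_v}\int_0^TH_\lambda(t)^2\,dt. \tag{9}$$

Intuitively, $H_\lambda(t)$ is the change in the answer per unit length of a pause inserted at time $t$.

**Theorem 2.** *For every task that is smooth on $\mathcal S_v$,*

$$\lim_{\epsilon\to0}\epsilon^2\sigma^*(\epsilon)=v^2\tau_\Phi. \tag{10}$$

The proof is in Appendices F and G. Write $\mathrm{Prec}=1/\epsilon^2$ and $V=v^2$, and let $\mathcal P$ be the peak dissipated power. When $\tau_\Phi>0$, equation (10) says that

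$$\mathrm{Prec}\cdot V\le(1+o(1))\,\beta\mathcal P/\tau_\Phi \tag{11}$$

at high precision, and that equality can be approached. This has the form of (1), but it contains no timescale of the device and needs no assumption of slow driving.

## VI. Example systems

### A. Linear filters and the over-damped oscillator

Take $n=1$ and $\Phi=\int_0^Tk(x)\lambda(T-x)\,dx$, with $k$ continuous. The supremum in (9) is attained by $\dot\lambda(t)=v\,\mathrm{sgn}\,k(T-t)$, so

$$\tau_\Phi=2\int_0^T\Big(\int_x^T|k(x')|\,dx'\Big)^2dx. \tag{12}$$

For the low-pass filter $k(x)=e^{-x/\tau}/\tau$, this tends to $\tau$ as $T/\tau\to\infty$.

Compare the over-damped oscillator of [4], with stiffness $\kappa$ and drag $\kappa\tau$. Its position has mean $\Phi$ and variance $\epsilon^2=1/\beta\kappa$. The mean moves at speed at most $v$, so $\beta\mathcal P\le\beta\kappa\tau v^2=\tau v^2/\epsilon^2$. This matches (10). In the limit $\epsilon\to0$ followed by $T/\tau\to\infty$, no autonomous finite-state channel filters more cheaply than a bead on a spring, whatever digital logic it contains.

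### B. Nonlinear dynamics

Let $\dot z=f(z,\lambda)$ with $z(0)=0$ and $f(0,0)=0$, where $f$ has bounded continuous first and second derivatives. Take $\Phi=c\cdot z(T)$. This task is smooth, with $G_\lambda=(\partial_\lambda f)^{\mathsf T}w$, where $\dot w=-(\partial_zf)^{\mathsf T}w$ and $w(T)=c$. Differentiating $w\cdot f$ shows that $H_\lambda=w\cdot f$. The least power needed to emulate the system is therefore set by the square of its Pontryagin Hamiltonian.

### C. Peak detection and cycle counting

The peak $\max_t\lambda(t)$ of a scalar signal is hysteretic, and it costs of order $1/\epsilon$. Checking that no cycle is missing from a long train of small oscillations costs of order $\ln(1/\epsilon)/\epsilon$. Both statements are proved in Appendix E.

### D. Areas and external clocks

The signed area swept by a planar signal is geometric. So are all its iterated integrals, whose invariance under retracing is central to the theory of path signatures [14]. The present value of a scalar signal is also geometric, which explains why the device timescale in (1) cannot be removed.

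If a perfect clock is supplied as an extra signal component, every task can be performed with arbitrarily little dissipation (Appendix C). This reconciles Theorem 1 with externally clocked reversible computing. A similar contrast is known between autonomous and periodically driven Brownian clocks [15].

## VII. Discussion

For autonomous Markov channels, the exponent in the cost of precision is fixed by two symmetries of the task. Once the signal class contains the relevant witness, the cost is either zero or at least of order $1/\epsilon$. The polylogarithmic scaling of digital estimates does not occur. For timed tasks, the clock that such estimates leave out dominates the cost at high precision.

The lower bounds hold for all channels in our model, but the constructions use many states and fast rates. As in [4], we do not charge for evaluating the readout. The first two devices are also used only once, without being reset. Limits on size, locality or rates can only add to the costs found here. On the other hand, our model excludes inertial and coherent quantum dynamics, and narrower signal classes may be cheaper. We have not found an analog of the exact constant (10) for hysteretic tasks, nor a criterion for when their logarithmic factor is needed.

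Because $\tau_\Phi$ depends only on the input–output relation and the signal class, (11) can be compared with measurements on a biochemical or electronic filter without knowing its internal states.

# Appendices

## A. Summary

Appendix B collects two elementary facts. Appendices C and D prove the upper bounds for geometric and hysteretic tasks. Appendix E shows that both hysteretic orders occur. Appendix F proves the upper bounds for timed tasks and for Theorem 2, and Appendix G proves the lower bound in Theorem 2.

We set $T=1$, so signals in $\mathcal S_v$ have length at most $v$. Auxiliary symbols are local to each appendix, and all estimates for the constructions are uniform over $\mathcal S_v$. Readouts are clipped to the range of $\Phi$ on $\mathcal S_v$, which can only reduce the error. Rates specified for $|\lambda|\le v$ are extended by projection onto that ball.

## B. Entropy balance and nearby curves

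With $S$ the Shannon entropy, (2) integrates to

$$\Sigma=S(p(1))-S(p(0))+\int_0^1\sum_{i\ne j}p_iK_{ij}\ln\frac{K_{ij}}{K_{ji}}\,dt. \tag{13}$$

Empty states cause no difficulty. The support of $p$ can only grow, so we may integrate separately over the finitely many intervals on which it is constant.

Next let $\Phi$ be rate independent, and let $\lambda,\mu$ be signals of length at most $\ell$. Parametrizing the joint path $(\lambda,\mu)$ at constant speed puts both in $\mathcal S_{2\ell}$ without changing their distance. Therefore

$$|\Phi[\lambda]-\Phi[\mu]|\le C(\ell)\,\|\lambda-\mu\|. \tag{14}$$

## C. A reversible recorder for geometric tasks

The device is a non-commutative version of an adiabatic pump [16,17]. Its parameters are chosen in the following order: a failure probability $\nu$, a lattice spacing $a\le1$, a large integer $m$, and a small leak $\rho$. Put $L=\lceil4nv/a\nu\rceil$ and $\eta=a/m$.

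**States.** Let $W$ be the set of reduced words of length at most $L$ in the lattice steps $\pm e_1,\dots,\pm e_n$. A word is reduced if no step is followed by its opposite. Appending $e_\mu$ and reducing is a partial injection of $W$. Extend it to a permutation $g_\mu$ of $W$. Applying the permutations $g_\mu^{\pm1}$ along any word of length at most $L$, starting from the empty word, produces its reduced form.

A state consists of a frozen offset $U$, counters $c_1,\dots,c_n$, and a word $w\in W$. Initially $U$ is uniform on $\eta\{0,\dots,m-1\}^n$, the counters are zero, and $w$ is empty.

In direction $\mu$, slab $j$ is the open region $\lambda^\mu\in U_\mu+ja+(0,\eta)$. It separates cell $j$ from cell $j+1$, and the origin lies in cell $0$. Each counter ranges over the cells that meet $[-v-a,v+a]$.

**Rates.** When $\lambda^\mu$ is at fractional position $x\in(0,1)$ in slab $j$, the counter $c_\mu$ jumps

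$$j\to j+1\ \text{ at rate }\Gamma\chi f,\qquad j+1\to j\ \text{ at rate }\Gamma\chi(1-f).$$

Here $\Gamma=\rho^{-2}$, and $\chi=\min(1,3x,3-3x)$ inside the slab and zero outside. The function $f$ equals $\rho$ for $x\le1/3$, equals $1-\rho$ for $x\ge2/3$, and is linear in between. An upward jump applies $g_\mu$ to $w$, and a downward jump applies $g_\mu^{-1}$. There are no other transitions. All rates vanish at $\lambda=0$, so the initial distribution is stationary.

**One counter.** We claim that, as $\rho\to0$, a counter dissipates $O(\rho\ln(1/\rho))$. We also claim that at any given time when $\lambda^\mu$ is in a cell, the counter is wrong with probability $O(\rho)$.

Distinct slabs are at least $a-\eta$ apart. So time splits into episodes, bounded in number independently of $\rho$, each of which starts in a cell and visits at most one slab $j$ adjacent to it. Suppose the error probability is $O(\rho)$ at the start of an episode.

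Let $P_j$ denote the counter's distribution. The mass $M=P_j+P_{j+1}=1-O(\rho)$ is conserved during the episode. The imbalance $y=Mf-P_{j+1}$ starts at $O(\rho)$ and obeys $\dot y=M\dot f-\Gamma\chi y$. Since $|\dot f|\le C\chi$ with $C=3v/\eta$,

$$\frac{d|y|}{dt}\le\chi\,(C-\Gamma|y|).$$

Thus $y=O(\rho)$ throughout the episode, and $\int\chi|y|\,dt=O(\rho^2)$. The first estimate proves the claim about errors, by induction over episodes.

For the dissipation, consider

$$R=P_j\ln\frac{P_j}{M(1-f)}+P_{j+1}\ln\frac{P_{j+1}}{Mf}\ge0,\qquad \sigma=-\dot R+\frac{\dot f\,y}{f(1-f)}.$$

At the start of the episode $R=O(\rho\ln(1/\rho))$, and the last term integrates to $O(\rho)$. This proves the other claim.

**The word.** Cut $[0,1]$ into $\lceil v/\eta\rceil\le2v/\eta$ equal pieces. During each piece the signal travels at most $\eta$. It therefore meets a slab of a given direction with probability at most $2/m$ over $U$, independently for different directions. It cannot meet two slabs of the same direction.

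Let $N$ be the number of pieces that meet a slab. Its mean is at most $4nv/a$, so $N\le L$ with probability at least $1-\nu$. Call $U$ *clean* if no piece meets two slabs and $\lambda(1)$ is in no slab. By a union bound, $U$ is unclean with probability at most $(4n^2v/a+n)/m$.

Fix a clean $U$. Call an endpoint of a piece a *checkpoint* if the signal is then outside all slabs. If an endpoint lies in a slab, both adjoining pieces meet that slab and no other. So at most one slab is visited between successive checkpoints.

With probability $1-O(\rho)$, all counters are correct at all checkpoints. On this event, between successive checkpoints $w$ is acted on by the identity or by one $g_\mu^{\pm1}$, according to the change of the signal's cell. The final word is then determined by $U$ and $\lambda$.

If also $N\le L$, this word is the reduced form of the lattice path through the points $ac$ at the checkpoints. That path has length at most $aL\le4nv/\nu+1$, and it stays within $3a\sqrt n$ of the signal.

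**Error and dissipation.** The readout is $\Phi$ evaluated on the lattice path of $w$. Reduction only deletes spurs, so it does not change $\Phi$. By (14), the mean square error is at most

$$C_\nu a^2+C\nu+O(1/m)+O(\rho).$$

Each constant depends only on parameters chosen earlier, so this can be made smaller than $\epsilon^2$.

Since $U$ is conserved, $\Sigma$ is the average of its values at fixed $U$. At fixed $U$, the counters are independent Markov chains whose rates do not involve $w$. By (13), $\Sigma$ is then the sum of their dissipations plus the final conditional entropy $S(w|c)$. For clean $U$ this entropy vanishes as $\rho\to0$. Otherwise it is at most $\ln|W|$, which does not depend on $m$. Taking $m$ large and then $\rho$ small makes $\Sigma$ arbitrarily small. This proves part 1 of Theorem 1. ∎

Finally, suppose an extra signal component equals $t$. Its steps all have the same sign, so none of them cancels. The reduced word then gives the lattice position at every time step, and determines the signal to within $O(a)$. The same device therefore computes every task, as claimed in Section VI D.

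## D. A ratchet for hysteretic tasks

Let $a$ be a small constant multiple of $\epsilon$. On the ball of radius $v$, choose a continuous partition of unity $\phi_\zeta$, indexed by $O(a^{-n})$ grid points $\zeta$, with $\phi_\zeta$ supported within $a$ of $\zeta$. Let $\chi$ be a continuous nondecreasing function that equals $0$ below $2a$ and $1$ above $3a$.

A state is a list $(\zeta_0=0,\zeta_1,\dots,\zeta_k)$ with $k\le L=\lceil v/a\rceil$. The point $\zeta$ is appended at rate $\Gamma\phi_\zeta(\lambda)\chi(|\lambda-\zeta_k|)$, and the reverse transition has $\rho$ times that rate. Take $\Gamma=\epsilon^{-2}$ and $\rho=\epsilon^5$. The initial list $(0)$ is stationary at $\lambda=0$. By (13),

$$\Sigma\le\ln(\text{number of states})+L\ln(1/\rho)=O\big(\ln(1/\epsilon)/\epsilon\big).$$

Generate additions from Poisson attempts of rate $\Gamma$, each accepted with probability $\chi$. Except with probability $O(\epsilon^3)$, no deletion occurs and every time interval of length $a/v$ contains an attempt. We work on this event.

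After an addition, the signal must travel at least $a$ before another is possible, so the cap $L$ never blocks one. Just after any attempt $|\lambda-\zeta_k|\le3a$. Hence $|\lambda-\zeta_k|\le4a$ at all times.

The polygon through the final list has length at most $v+2aL=O(v)$, and its sides have length at most $5a$. Parametrize it to reach each vertex when that vertex was added. It then stays within $9a$ of the signal. By (14), reading out $\Phi$ on this polygon gives mean square error $O(a^2)+O(\epsilon^3)\le\epsilon^2$. ∎

## E. Both hysteretic orders occur

**Peak detection.** Take $n=1$ and $\Phi=\max_t\lambda(t)$. Use independent bits $j=0,\dots,\lfloor v/a\rfloor$, initially zero. Bit $j$ flips in both directions at the same rate. This rate rises continuously from $0$ for $\lambda\le ja$ to $v/a$ for $\lambda\ge(j+1)a$. By (13), each bit dissipates at most $\ln2$.

Bits above the peak stay zero. If the peak is at least $(j+2)a$, bit $j$ spends a time at least $a/v$ at full rate, so it ends at one with probability greater than $1/3$. Read out $a$ times the highest index of a bit equal to one, or zero if there is none. In units of $a$ the error has a geometric tail, so the accuracy is $O(a)$. Together with (6), this gives $\Sigma^*\asymp1/\epsilon$.

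**Cycle counting.** Take $n=1$ and $v\ge2$. For $k\ge1$, let $Z_k$ be the curve that goes from $0$ to $2^{-k}$ and back $2^k$ times. Let $\Phi$ be the Fréchet distance from the signal's curve to the set $\{Z_k\}$. The Fréchet distance between curves is the infimum of the supremum distance over their parametrizations. This task is rate independent and 1-Lipschitz.

Choose $k$ with $12\epsilon\le2^{-k}<24\epsilon$, and put $N=2^k$. Let $Z^-$ be $Z_k$ with one cycle removed. Its distance from $Z_k$ is at least $2^{-k-1}$, because it crosses the half height upwards only $N-1$ times. Comparing peaks gives the same bound for every other $Z_{k'}$. So $\Phi[Z_k]=0$ and $\Phi[Z^-]\ge6\epsilon$.

Run both curves at speed $v$ after an initial wait, and say that the channel *accepts* if $|\hat y|<3\epsilon$. It accepts with probability at least $8/9$ after $N$ cycles, and at most $1/9$ after $N-1$ cycles.

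In the run of $Z_k$, let $X_j$ be the state after $j$ cycles and $\Sigma_j$ the dissipation in cycle $j$. Let $g_j(i)$ be the probability of acceptance after $N-j$ further cycles from state $i$, and put $B_j=\{i:g_j(i)\le1/3\}$. Say that an *alarm* occurs at $j\ge1$ if $X_j\in B_j$. After a first alarm the channel rejects with probability at least $2/3$. The probability of any alarm is therefore at most $1/6$.

On the other hand, $\langle g_j(X_{j-1})\rangle\le1/9$, so $X_{j-1}\in B_j$ with probability at least $2/3$. Let $r$ be the law of $X_{j-1}$ conditioned on no alarm before $j$. Then $r(B_j)\ge1/2$.

The last term of (13) is linear in the initial law, and mixing two laws adds between $0$ and $\ln2$ to their average entropy. Since $r$ has weight at least $5/6$ in the law of $X_{j-1}$, a cycle started from $r$ dissipates at most $\frac65(\Sigma_j+\ln2)$.

A cycle is a spur, so by (4) this quantity also bounds $D(r\|r')$, where $r'$ is the law after the cycle. Moreover $D(r\|r')\ge-r(B_j)\ln r'(B_j)-\ln2$. Thus the first alarm occurs at $j$ with probability at least $ce^{-3\Sigma_j}$, for an absolute constant $c>0$.

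Summing over $j$ and using Jensen's inequality gives $cNe^{-3\Sigma/N}\le1$. Hence $\Sigma\ge\frac N3\ln(cN)$. With Appendix D, this gives $\Sigma^*\asymp\ln(1/\epsilon)/\epsilon$ and completes part 2 of Theorem 1. ∎

## F. A Brownian shift register for arbitrary tasks

Like Bennett's Brownian tape copier [1], this device advances by a weakly biased random walk. Fix an affinity $A>0$ and let $u\to\infty$. Constants may depend on $A$. Define

$$k_+-k_-=u,\qquad k_+/k_-=e^A,\qquad L=\lceil3u\rceil,\qquad \nu=u^{-2/5},\qquad \delta=u^{-3/5}.$$

**Symbols and rates.** A symbol is either a blank or a point of $\delta\mathbb Z^n\cap[-v-1,v+1]^n$. For $|z|\le v$, let the distribution $\phi_z$ give the blank probability $1-\nu$. It shares the remaining mass among grid points $\zeta$ in proportion to $(1+|\zeta-z|/\delta)^{-n-80}$.

Write $J(\mu,\mu')=D(\mu\|\mu')+D(\mu'\|\mu)$. The logarithmic mean is at most the arithmetic mean, so $J\le\frac12\sum(\mu+\mu')\ln^2(\mu/\mu')$. On grid points, $|\ln(\phi_z/\phi_{z'})|\le2(n+80)\ln(1+|z-z'|/\delta)$. Therefore

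$$J(\phi_z,\phi_{z'})\le C\nu\ln^2(1+|z-z'|/\delta). \tag{15}$$

The state is a string $(w_1,\dots,w_L)$, and there are two kinds of transition.

- A *push*, at rate $k_+$, inserts a symbol drawn from $\phi_{\lambda(t)}$ at the front and drops the last symbol.
- A *pop*, at rate $k_-$, drops the first symbol and inserts one drawn from $\phi_0$ at the back.

The initial law is $\phi_0^{\otimes L}$, which is stationary at $\lambda=0$. We may regard the device as having run for all negative times.

Fix a time $t$. Let $Y_x$ be the number of pushes minus pops in $(t-x,t]$, and let $\theta_k$ be the first lag $x$ at which $Y_x=k$. The variables $u(\theta_{k+1}-\theta_k)$ are independent. Their common law depends only on $A$, and has mean one and an exponential tail.

Traced backwards, the symbol now at position $k$ was at position $k-Y_x$, until this reaches $0$ or $L+1$. These paths are ordered in $k$, and they end at distinct insertion events. Conditioned on $Y$, the symbols are therefore independent, and there is a threshold $k^*\in\{0,\dots,L\}$ such that their laws are

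$$\mu_k=\phi_{\lambda(t-\theta_k)}\quad(k\le k^*),\qquad \mu_k=\phi_0\quad(k>k^*).$$

The same formulas define $\mu_0=\phi_{\lambda(t)}$ and $\mu_{L+1}=\phi_0$.

**Power.** Label the push $(w_1,\dots,w_L)\to(w_0,\dots,w_{L-1})$ and its reverse pop by $(w_0,\dots,w_L)$. Their fluxes are $k_+P$ and $k_-Q$, where

$$P=\langle\mu_0\otimes\dots\otimes\mu_L\rangle,\qquad Q=\langle\mu_1\otimes\dots\otimes\mu_{L+1}\rangle,$$

and the averages are over $Y$. By the log-sum inequality, merging transitions that join the same pair of states can only lower (2). Joint convexity of relative entropy then gives

$$\sigma(t)\le uA+k_+D(P\|Q)+k_-D(Q\|P)\le uA+k_+\Big\langle\sum_{k=0}^LJ(\mu_k,\mu_{k+1})\Big\rangle.$$

By (15), the term $k=k^*$ is $O(\nu\ln^2u)$. The terms with $k<k^*$ have total mean $O(\nu L/u^2\delta^2)=O(u^{-1/5})$, and the rest vanish. Hence, at all times,

$$\sigma(t)\le uA\,(1+o(1)). \tag{16}$$

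**Reconstruction.** Take $t=1$ and write $\ell(x)=\lambda(1-x)$. For $x\in[0,1]$, let $\hat\ell(x)$ be the first nonblank symbol at a position at least $\lceil ux\rceil$, or zero if there is none. Put $\hat\lambda(t)=\hat\ell(1-t)$ and $M=\lceil u^{9/20}\rceil$. The following four events all hold except with probability $O(u^{-3})$.

1. We have $k^*\ge2u$. Otherwise $Y$ falls to $-u$ or below, which has probability at most $e^{-Au}$.
2. Every $M$ consecutive positions contain a nonblank symbol. This fails with probability at most $Le^{-\nu M}$.
3. We have $\theta_{k+M}-\theta_k\le2M/u$ for all $k\le L$, by a Chernoff bound.
4. Every nonblank symbol lies within $\delta u^{1/20}=u^{-11/20}$ of the value for which it was drawn. This fails with probability $O(u^{-4})$ per symbol.

Consequently $\sup_x|\hat\ell(x)-\ell(\theta_{\lceil ux\rceil})|$ has $L^4$ norm $O(u^{-11/20})$.

The remaining error is due to timing. The process $B(x)=Y_x/u-x$ has independent centered increments and variance $x\coth(A/2)/u$. By Doob's inequality, $Z=\sup_{x\le1}|B(x)|$ has $L^4$ norm $O(u^{-1/2})$. Also $|\min(\theta_{\lceil ux\rceil},1)-x|\le Z+1/u$, and $\ell$ vanishes from lag $1$ onwards. So $\Delta=\|\hat\lambda-\lambda\|$ has $L^4$ norm $O(u^{-1/2})$.

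Let $\tilde\lambda$ be a point of $\mathcal S_v$ nearest to $\hat\lambda$, so that $\|\tilde\lambda-\lambda\|\le2\Delta$. For any task, the readout $\Phi[\tilde\lambda]$ has accuracy $O(u^{-1/2})$. With (16), this completes part 3 of Theorem 1.

**The constant.** Now let $\Phi$ be smooth, and write $d\Phi_\lambda$ for the linear map in (8). Use the readout

$$\hat y=\Phi[\tilde\lambda]+d\Phi_{\tilde\lambda}(\hat\lambda-\tilde\lambda).$$

Since $\mathcal S_v$ is compact, $d\Phi_\lambda$ is uniformly continuous in $\lambda$. Hence $\hat y-\Phi[\lambda]=d\Phi_\lambda(\hat\lambda-\lambda)+o(\Delta)$. The $L^4$ bound on $\Delta$ makes the remainder $o(u^{-1/2})$ in $L^2$. To the same accuracy we may replace $\hat\ell(x)$ by $\ell(\theta_{\lceil ux\rceil})$. The boundary term then vanishes, because $\theta_0=0$.

Put $g(x)=G_\lambda(1-x)$ on $[0,1]$ and zero beyond. Let $F(y)=\int_0^yg$ and $Y_r^*=\max_{x\le r}Y_x$. We have $\ell(y)=-\int_0^1\ell'(r)\mathbf 1\{y\le r\}\,dr$, and $\theta_{\lceil ux\rceil}\le r$ exactly when $x\le Y_r^*/u$. Therefore

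$$\int_0^1g(x)\cdot\big[\ell(\theta_{\lceil ux\rceil})-\ell(x)\big]dx=-\int_0^1\ell'(r)\cdot\big[F(Y_r^*/u)-F(r)\big]dr.$$

Here $|Y_r^*/u-r|\le Z$, and the kernels $G_\lambda$ are equicontinuous. Replacing the last bracket by $g(r)(Y_r^*/u-r)$ thus changes the integral by $o(Z)$. Moreover $Y_r^*-Y_r\ge j$ has probability at most $e^{-Aj}$, so replacing $Y^*$ by $Y$ costs $O(1/u)$ in $L^2$.

Up to $o(u^{-1/2})$ in $L^2$, the error is therefore

$$-\int_0^1\ell'(r)\cdot g(r)\,B(r)\,dr=\int_0^1H_\lambda(1-x)\,dB(x).$$

Its mean square is $u^{-1}\coth(A/2)\int H_\lambda^2$. Combining this with (16),

$$\limsup_{\epsilon\to0}\epsilon^2\sigma^*(\epsilon)\le A\coth(A/2)\sup_\lambda\int_0^1H_\lambda^2\,dt.$$

Letting $A\to0$ gives the upper bound in (10). ∎

## G. The lower bound for smooth tasks

We use the van Trees inequality [18]. Let $P_\theta$ be a Lipschitz family of distributions on a finite set, with Fisher information $I(\theta)$, and let $\psi(\theta)$ be Lipschitz. Let $w$ be a smooth probability density of finite Fisher information that vanishes at the ends of the parameter interval. Then every estimator satisfies

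$$\int\big\langle(\hat y-\psi(\theta))^2\big\rangle_\theta\,w\,d\theta\ge\frac{\big(\int\psi'w\,d\theta\big)^2}{\int Iw\,d\theta+\int(w'^2/w)\,d\theta}. \tag{17}$$

It is enough to consider signals that vanish on an initial interval and have speed bounded strictly below $v$. Indeed, $(1-\eta)\lambda(t-\eta)$ converges to $\lambda$ uniformly as $\eta\to0$, and its derivative converges in $L^1$. So the corresponding functions $H$ converge uniformly.

Fix such a signal, and a smooth function $h$ on $(-\infty,1]$ with bounded support and $h(1)=0$. Put $s_\theta(t)=t+\theta h(t)$ and $\lambda_\theta=\lambda\circ s_\theta$. For $|\theta|\le\theta_0$ with $\theta_0$ small, these signals lie in $\mathcal S_v$ and vanish on a common initial interval.

Consider a channel of accuracy $\epsilon$ and peak rate $\bar\sigma<\infty$, with final distributions $P_\theta$. The signal $\lambda_\vartheta$ is the replay of $\lambda_\theta$ with $s=s_\theta^{-1}\circ s_\vartheta$. We have $s(1)=1$, and the distribution at time $s(0)$ is still $\pi$. Also $\dot s-1=(\vartheta-\theta)(\dot h+O(\theta_0))$. Equation (4) gives

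$$D(P_\theta\|P_\vartheta)\le\frac{\bar\sigma}4(\vartheta-\theta)^2\Big(\int_0^1\dot h^2\,dt+O(\theta_0)\Big),$$

where the error term does not depend on the channel. By Pinsker's inequality $P_\theta$ is Lipschitz. Letting $\vartheta\to\theta$ shows that, almost everywhere,

$$I(\theta)\le\frac{\bar\sigma}2\Big(\int_0^1\dot h^2\,dt+O(\theta_0)\Big).$$

The function $\psi(\theta)=\Phi[\lambda_\theta]$ is Lipschitz. By (8), dominated convergence and integration by parts,

$$\psi'(0)=\int_0^1G_\lambda\cdot\dot\lambda\,h\,dt=-\int_0^1H_\lambda\dot h\,dt.$$

Take $w$ to be a fixed bump rescaled to $[-\theta_0,\theta_0]$. Then $\int\psi'w=-\int(\psi-\psi(0))w'$ tends to $\psi'(0)$ as $\theta_0\to0$. The left side of (17) is at most $\epsilon^2$. Letting first $\epsilon\to0$ and then $\theta_0\to0$ gives

$$\liminf_{\epsilon\to0}\epsilon^2\sigma^*(\epsilon)\ge\frac{2\big(\int_0^1H_\lambda\dot h\,dt\big)^2}{\int_0^1\dot h^2\,dt}.$$

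Finally, let $\dot h$ approach $H_\lambda$ in $L^2$ and take the supremum over $\lambda$. This completes the proof of Theorem 2. ∎
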